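\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks[1]

\begin{document}
\title{Optimal network recovery in single cells based on the Poisson log-normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequencing counts from single cells are often described by the Poisson log-normal (PLN) model, whose latent precision matrix encodes a network of $p$ genes. Existing guarantees for recovering this network assume bounded latent means and variances together with an irrepresentability condition, and they lose powers of the maximum degree. We reduce the counts to binary summaries and run a thresholded gradient iteration in which each batch of cells is used once, to update the gradient. If the latent correlation matrix is well conditioned, all edges and their signs are recovered from $n\ge C\omega_{\min}^{-2}\log p$ cells, where $\omega_{\min}$ is the smallest standardized edge strength. This holds for every degree, without irrepresentability, and uniformly over arbitrarily large latent means and variances. For bounded parameters and arbitrarily small library sizes $S_i$, it holds with $n$ replaced by $\sum_i\min(S_i,1)^2$. Matching lower bounds show that this sample size and the accompanying entrywise rate are optimal up to constants. Under additional conditions on the sample size, we also obtain the optimal rates in the Frobenius and operator norms.
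\end{abstract}

\section{Introduction}

Single-cell RNA sequencing measures thousands of genes in each of many cells, so that regulatory relationships can be studied through the dependence between expression levels. For continuous measurements the usual tool is the Gaussian graphical model, in which edges are the nonzero entries of the precision matrix (Meinshausen and B\"uhlmann 2006). Its statistical limits are well studied. For example, recovering a network on $p$ nodes whose weakest standardized edge is $\omega_{\min}$ takes at least of order $\omega_{\min}^{-2}\log p$ samples (Wang et al.\ 2010), and Ren et al.\ (2015) found the optimal entrywise rates.

Sequencing, however, returns overdispersed counts with many zeros. The Poisson log-normal (PLN) model of Aitchison and Ho (1989) treats them as Poisson measurements of log-normal expression levels, and it places the network in the latent Gaussian layer (Chiquet et al.\ 2019). That layer is unobserved, and the counts are heavy-tailed. It is therefore natural to ask how many more cells are needed than in the Gaussian model.

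Xiao et al.\ (2021) gave a high-dimensional answer for PLNet, which inserts a moment estimator of the latent covariance matrix into the lasso penalized D-trace loss of Zhang and Zou (2014). They assume irrepresentability and bounded latent means and variances. For maximum degree $d$ and any fixed $a>0$, their main theorem gives an entrywise error of order $d(p^a/n)^{1/2}$, and sign recovery requires $n\gtrsim p^ad^2\omega_{\min}^{-2}$. Xiao et al.\ (2022) replaced the moments by marginal likelihoods, which lets $p$ grow exponentially with $n$. They kept the D-trace step, which is where irrepresentability and the powers of $d$ enter. Irrepresentability and bounded parameters are also assumed for PLN mixtures by Tang et al.\ (2022) and for PLN time series by Mathur et al.\ (2026). The latter suggest large latent variances as a reason for the poorer recovery in some of their simulations. Among related models, Fan et al.\ (2017) estimated latent Gaussian correlations from binary data. For continuous copula data, Barber and Kolar (2018) and Zhao (2026) controlled restricted eigenvalues with $n\gtrsim d\log p$. These results do not give exact recovery from counts at the Gaussian sample size.

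In this article, we show that the Gaussian order $\omega_{\min}^{-2}\log p$ suffices in the PLN model whenever the latent correlation matrix is well conditioned. No irrepresentability condition, degree restriction, or upper bound on the latent means and variances is needed. For bounded parameters we also determine the exact order of the cost of small library sizes. The method has two steps. We first invert moments of binary summaries of the counts, and prove that the inversion stays regular as the latent variances diverge. We then estimate each column of the precision matrix by an iteration in which a fresh covariance estimate multiplies only the latest increment. The increments decay geometrically, so the accumulated noise has the same order as the noise of one step, even at degrees of order $n/\log p$.

\section{Model}

\subsection{The PLN graphical model}

Let $Y_{ij}$ be the count of gene $j$ in cell $i$, with $p\ge2$. The $n$ cells are independent and satisfy
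\begin{equation}\label{model}
\mathbf Y_i\mid\mathbf X_i\sim\prod_{j=1}^p\mathrm{Poisson}(S_iX_{ij}),\qquad
\log(\mathbf X_i)\sim \mathrm N(\boldsymbol\mu,\Sigma),\qquad \Theta=\Sigma^{-1},
\end{equation}
where the library sizes $S_i>0$ are known. Put $\sigma_j=\Sigma_{jj}^{1/2}$ and $D=\mathrm{diag}(\sigma_j)$. The latent correlation matrix is $R=[\rho_{jk}]=D^{-1}\Sigma D^{-1}$. Its inverse $\Omega=[\omega_{jk}]=D\Theta D$ has the same signs as $\Theta$.

We treat two settings, made precise in Condition~\ref{con2}. In setting (a), the means and variances may be arbitrarily large, and cell $i$ has weight $w_i=1\{S_i\ge1\}$. In setting (b) they are bounded, and $w_i=\min(S_i,1)$. In both settings,
\[
N=\sum_{i=1}^nw_i^2,\qquad \epsilon=(N^{-1}\log p)^{1/2}.
\]
The estimator uses the constant $K\ge3$ in Conditions~\ref{con1} and~\ref{con2}, and constants $c_0\le1$ and $\kappa\ge2$ that depend only on $K$ and are fixed in Lemma~\ref{leminv}. It does not use the degree or the edge strengths.

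\subsection{A covariance estimator based on binary summaries}

Give each of the $Y_{ij}$ molecules an independent arrival time, uniform on $[0,S_i]$, and let $Y_{ij}(u)$ count the arrivals up to time $u$. Given $\mathbf X_i$, these are independent Poisson processes with rates $X_{ij}$.

In setting (a), reserve $\lfloor N/2\rfloor$ cells of weight one as a pilot sample. Let $\pi_0=\Phi(-K)/16$, where $\Phi$ is the standard normal distribution function. For gene $j$, let $u_{1j}$ and $u_{2j}$ be the empirical quantiles of orders $6\pi_0$ and $2\pi_0$ of the first arrival times in the pilot cells, censored at $1$. Put $\ell_j=\log(u_{1j}/u_{2j})$; if some $\ell_j$ vanishes, all estimators are set to zero. In setting (b) there is no pilot sample and $\ell_j=1$. With $L=\mathrm{diag}(\ell_j)$, we first estimate the rescaled matrices
\[
\Sigma^*=L^{-1}\Sigma L^{-1},\qquad \Theta^*=L\Theta L.
\]

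Sort the remaining cells of positive weight in decreasing order of weight, and cut them into consecutive quadruples. Lower the four weights in each quadruple to their minimum, keeping the value of $N$ unchanged. For $l=1,2$, define
\[
B^{(l)}_{ij}=1\{Y_{ij}(u_{lj})\ge1\}\ \text{ in setting (a)},\qquad
B^{(l)}_{ij}=1\{Y_{ij}(c_0w_i)\ge l\}\ \text{ in setting (b)}.
\]
A \emph{batch} is a set of quadruples. Its size $m$ is the sum of their squared weights, with one term per quadruple. Splitting every quadruple into two pairs gives two independent, identically distributed halves. Within a half, let $i$ index the pairs and mark the second cell of a pair by a tilde. Let $\hat M$ be the vector with coordinates
\begin{gather*}
\hat F_{jk}=\frac1{2m}\sum_i\big(B^{(1)}_{ij}-\tilde B^{(1)}_{ij}\big)\big(B^{(1)}_{ik}-\tilde B^{(1)}_{ik}\big)\quad(j<k),\\
\hat P_j=\frac1m\sum_iw_iB^{(1)}_{ij},\qquad \hat Q_j=\frac1m\sum_iB^{(2)}_{ij}.
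\end{gather*}
Its expectation $M=(F,P,Q)$, given the pilot sample, is a known function of the parameters. The pair $(P_j,Q_j)$ depends only on $(\mu_j,\sigma_j)$. The coordinate $F_{jk}=F_{kj}$ depends only on $\rho_{jk}$ and the marginal parameters of genes $j$ and $k$.

For a vector $x$ in place of $M$, solve these equations for $(\mu_j,\sigma_j)$ and $(\mu_k,\sigma_k)$, and then for $\rho_{jk}\in(-1,1)$. In setting (b) the search is restricted to the box $|\mu_j|<2K$, $(2K)^{-1}<\sigma_j<2K$. By Lemma~\ref{leminv} there is at most one solution. Let $\phi_{jk}(x)$ be the resulting value of $\rho_{jk}\sigma_j\sigma_k/(\ell_j\ell_k)$, with $\rho_{jj}=1$, truncated to $[-2\kappa,2\kappa]$. If there is no solution, let $\phi_{jk}(x)=0$. The covariance estimator of the batch is the half-sample jackknife (Quenouille 1949) of the two vectors $\hat M^1,\hat M^2$:
\begin{equation}\label{jack}
\hat\Sigma=2\phi\{(\hat M^1+\hat M^2)/2\}-\{\phi(\hat M^1)+\phi(\hat M^2)\}/2 .
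\end{equation}

\subsection{A recursive estimator of the precision matrix}

Let $\iota=1/(3\kappa^2)$, $r=1-\iota$ and $T=\lceil2\iota^{-1}\log(1/\epsilon)\rceil$, so that $r^T\le\epsilon^2$. Form disjoint batches $0,\ldots,T$ of sizes
\begin{equation}\label{sizes}
m_t\ge\{(t+1)^{-2}+T^{-1}\}N/100 .
\end{equation}
For small $\epsilon$ this can be done greedily, since the quadruples have total size at least $(N/2-3)/4$ and each has size at most one. Let $\hat\Sigma_t$ be the estimator (\ref{jack}) from batch $t$. For $\lambda>0$, define the coordinatewise threshold
\[
\cT(z)=\mathrm{sign}(z)\min\{|z|,\,(1+\iota)(|z|-\lambda)_+\}.
\]
It is $(1+\iota)$-Lipschitz, vanishes for $|z|\le\lambda$, and equals $z$ for $|z|\ge(1+1/\iota)\lambda$.

To estimate column $j$ of $\Theta^*$, start from $x_0=0$ and $g_0=-e_j$, where $e_j$ is the $j$th basis vector. For $t=1,\ldots,T$, compute
\begin{equation}\label{iter}
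x_t=\cT(x_{t-1}-g_{t-1}/\kappa),\qquad g_t=g_{t-1}+\hat\Sigma_t(x_t-x_{t-1}).
\end{equation}
Step $t$ is \emph{rejected} if $\|x_t-x_{t-1}\|_2>4\kappa r^{t-1}$ or if $x_t-x_{t-1}$ has more than $\epsilon^{-2}$ nonzero coordinates. At the first rejection we stop and return $x_{t-1}$. Otherwise we return $x_T$.

The returned vectors are the columns of a matrix $\tilde\Theta$. Following Cai et al.\ (2011), we symmetrize it by keeping, for each pair $\{j,k\}$, the entry of smaller absolute value. Multiplying the result by $L^{-1}$ on both sides gives our estimator $\hat\Theta$. For the operator norm we also use a correction of the type studied by Jankov\'a and van de Geer (2015),
\[
\check\Theta=L^{-1}\big(\tilde\Theta+\tilde\Theta^\top-\tilde\Theta^\top\hat\Sigma_0\tilde\Theta\big)_{\hat G}\,L^{-1}.
\]
Here $\hat G$ is the support of $\hat\Theta$, and the subscript sets all other entries to zero. Once the summaries are drawn, the procedure solves $O(p^2T)$ equations in one or two unknowns and uses $O(np^2+p^3T)$ further arithmetic operations.

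The vector $g_t$ tracks the gradient of $x^\top\Sigma^*x/2-e_j^\top x$, the columnwise D-trace loss (Liu and Luo 2015). The map $\cT$ is the firm threshold of Gao and Bruce (1997), which corresponds to the concave penalty of Zhang (2010). Loh and Wainwright (2017) showed that such penalties can remove irrepresentability conditions. The recursive gradient is due to Nguyen et al.\ (2017). Mou et al.\ (2022) used it to obtain sharp statistical bounds, and Li et al.\ (2016) combined variance reduction with thresholding.

\section{Theoretical properties}

\subsection{Notation}

Let $G$ be the support of $\Theta$, including the diagonal, and let $s=|G|$. Let $d$ be the largest number of nonzero entries in a column, and $\omega_{\min}=\min_{(j,k)\in G}|\omega_{jk}|$. For a matrix $A$, the norms $\|A\|_\infty$ and $\|A\|_1$ are entrywise, $\|A\|_F$ is the Frobenius norm and $\|A\|_2$ is the operator norm. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $\|X\|_{L^q}=(E|X|^q)^{1/q}$. For a vector $v$, the vector $v_\cA$ agrees with $v$ on $\cA$ and is zero elsewhere. We fix $\eta>2$. The positive constants $c,C$ depend only on $K$ and $\eta$ and may change from line to line.

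\subsection{Conditions and rate of convergence}

\begin{condition}[Eigenvalue condition]\label{con1}
The eigenvalues of $R$ lie in $[K^{-1},K]$, and $\min_j\sigma_j\ge K^{-1}$.
\end{condition}

\begin{condition}[Detection condition]\label{con2}
In setting (a), $\mu_j\ge-K\sigma_j$ for all $j$. In setting (b), $|\mu_j|\le K$ and $\sigma_j\le K$ for all $j$.
\end{condition}

In setting (a), Condition~\ref{con2} only asks that $X_{ij}\ge1$ with probability at least $\Phi(-K)$. If all $S_i$ exceed a fixed constant, rescaling them and shifting $\boldsymbol\mu$ gives $N=n$ at the cost of a larger $K$. Our first result controls all linear functionals of the covariance estimator.

\begin{theorem}[Rate of convergence for the covariance matrix estimator]\label{thmcov}
Assume Conditions~\ref{con1} and~\ref{con2}. There is an event $\cE_0$, determined by the pilot sample and of probability at least $1-2pe^{-cN}$, on which the following holds conditionally on that sample. For a batch of size $m$, any matrix $A$ and $2\le q\le m$, the error $\Delta=\hat\Sigma-\Sigma^*$ satisfies
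\begin{equation}\label{cov1}
\|\langle A,\Delta\rangle\|_{L^q}\le C\big\{(q/m)^{1/2}\|A\|_F+(q/m)^{3/2}\|A\|_1\big\}.
\end{equation}
For any vector $v$ and index set $\cA$ with $|\cA|+q\le m$,
\begin{equation}\label{cov2}
\big\|\,\|(\Delta v)_\cA\|_2\big\|_{L^q}\le C\big[\{(|\cA|+q)/m\}^{1/2}\|v\|_2+|\cA|^{1/2}(q/m)^{3/2}\|v\|_1\big].
\end{equation}
\end{theorem}

We measure the error of $\hat\Theta$ on the standardized scale. Since $\sigma_j\ge K^{-1}$, each upper bound below also holds for $\hat\Theta-\Theta$ itself. The next theorem assumes nothing about edge strengths.

\begin{theorem}[Rate of convergence]\label{thmrate}
Assume Conditions~\ref{con1} and~\ref{con2}. There are constants $C_1,C_2,C_3$, depending only on $K$ and $\eta$, such that if $\lambda=C_1\epsilon$ and $N\ge C_3\log p$, then on an event $\cE$ of probability at least $1-p^{2-\eta}$,
\begin{align*}
\|D(\hat\Theta-\Theta)D\|_\infty&\le C\big(\epsilon+\max_j\nu_j\big),\\
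\|D(\hat\Theta-\Theta)D\|_F&\le Cs^{1/2}\epsilon,\\
\|D(\hat\Theta-\Theta)D\|_2&\le C\min(s^{1/2},d)\,\epsilon,
\end{align*}
where $\nu_j^2=\sum_k\omega_{kj}^2\,1\{|\omega_{kj}|<C_2\epsilon\}$.
\end{theorem}

The following theorem is our main result.

\begin{theorem}[Sign consistency and optimal rates]\label{thmsign}
Assume Conditions~\ref{con1} and~\ref{con2}, and take $\lambda=C_1\epsilon$. There is a constant $C_4$, depending only on $K$ and $\eta$, such that if
\begin{equation}\label{main}
N\ge C_4\,\omega_{\min}^{-2}\log p,
\end{equation}
then on $\cE$, and hence with probability at least $1-p^{2-\eta}$,
\[
\mathrm{sign}(\hat\Theta)=\mathrm{sign}(\Theta),\qquad \|D(\hat\Theta-\Theta)D\|_\infty\le C(N^{-1}\log p)^{1/2}.
\]
If also $N\ge\log^2p$, then $E\{\|D(\hat\Theta-\Theta)D\|_F^2\,1_\cE\}\le Cs/N$.
\end{theorem}

\begin{theorem}[Rate of convergence for $\check\Theta$]\label{thmop}
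Assume Conditions~\ref{con1} and~\ref{con2} and (\ref{main}), and take $\lambda=C_1\epsilon$. If $N\ge d^2(d+\log p)$, then
\[
E\{\|D(\check\Theta-\Theta)D\|_2^2\,1_\cE\}\le C(d+\log p)/N.
\]
\end{theorem}

To state the converse, let $\mathcal P(d,\omega)$ be the set of parameters that satisfy Condition~\ref{con1} and both parts of Condition~\ref{con2} with $K=3$, have at most $d$ nonzero entries in each column of $\Theta$, and have $\omega_{\min}\ge\omega$.

\begin{theorem}[Lower bounds]\label{thmlow}
Let the library sizes be arbitrary and $N=\sum_i\min(S_i,1)^2$. There is an absolute constant $c>0$ such that the following holds for $2\le d\le p$, $0<\omega\le cd^{-1/2}$ and every, possibly randomized, estimator $\bar\Theta$.

(i) If $N\le c\,\omega^{-2}\log p$, then for some parameter in $\mathcal P(d,\omega)$, the support of $\bar\Theta$ equals $G$ with probability at most $\exp(-p^{1/2}/12)$.

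(ii) If $N\ge\omega^{-2}\log p$, then with $\Xi=D(\bar\Theta-\Theta)D$, each of the events
\[
\|\Xi\|_\infty^2\ge\frac{c\log p}N,\qquad \|\Xi\|_F^2\ge\frac{c\,pd}N,\qquad \|\Xi\|_2^2\ge\frac{c(d+\log p)}N
\]
has probability at least $c$ for some parameter in $\mathcal P(d,\omega)$.
\end{theorem}

Condition~\ref{con1} forces $d\omega_{\min}^2\le K^2$, so Theorem~\ref{thmlow} covers all possible degrees up to a constant. Since $s\le pd$, the sample size (\ref{main}) and the three rates in Theorems~\ref{thmsign} and~\ref{thmop} are minimax optimal. This holds for arbitrary library sizes in setting (b), and in setting (a) whenever a fixed fraction of the cells has $S_i\ge1$.

Table~\ref{tab} compares these results with Theorems 2 and 3 of Xiao et al.\ (2021). Their sample size requirement implies, up to constants, both of our additional conditions on $N$. Every row remains an improvement if $p^a$ is replaced by $\log p$. For a hub with $d$ edges of strength of order $d^{-1/2}$, the required sample size falls from at least $d^3p^a$ to $d\log p$.

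\begin{table}[ht]
\centering
\caption{Orders of the guarantees when the means, variances and conditioning constants of both papers are bounded, and the library sizes are bounded above and below. The exponent $a>0$ is fixed}\label{tab}
\begin{tabular}{lcc}
\toprule
&Xiao et al.\ (2021)&Theorems~\ref{thmsign} and~\ref{thmop}\\
\midrule
Sample size for signs&$p^ad^2\{\omega_{\min}^{-2}+\min(s,d^2)\}$&$\omega_{\min}^{-2}\log p$\\
Entrywise error&$d(p^a/n)^{1/2}$&$(n^{-1}\log p)^{1/2}$\\
Frobenius error&$d(sp^a/n)^{1/2}$&$(s/n)^{1/2}$\\
Operator norm error&$d\min(s^{1/2},d)(p^a/n)^{1/2}$&$\{(d+\log p)/n\}^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Condition~\ref{con1} takes the place of their constants $k_\Sigma$ and $k_\Gamma$. These are the largest absolute row sums of $\Sigma$ and of $(\Gamma_{G,G})^{-1}$, where $\Gamma=(\Sigma\otimes I+I\otimes\Sigma)/2$. We have $\|\Sigma\|_2\le k_\Sigma$, and $\Gamma\,\mathrm{vec}(\Theta)=\mathrm{vec}(I)$ gives $\|\Theta\|_2\le dk_\Gamma$. Thus Condition~\ref{con1} holds if $d$, $k_\Sigma$ and $k_\Gamma$ are bounded. For growing $d$ we do not claim that either set of assumptions contains the other. Their moment estimator cannot be uniformly consistent in setting (a). When all $S_i=1$, it estimates $\sigma_j^2$ by $\log\{n\sum_iY_{ij}(Y_{ij}-1)/(\sum_iY_{ij})^2\}$, which never exceeds $\log n$.

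\section{Discussion}

For well-conditioned networks, observing PLN counts in place of the latent Gaussian vectors changes the minimax sample size for recovery by only a constant factor, provided that the genes are detectable and the library sizes are bounded below. The factor depends neither on the overdispersion nor on the degrees. For bounded parameters, a cell with a small library size $S_i$ is worth of order $S_i^2$ deeply sequenced cells.

This study is theoretical. The estimator is randomized, its constants are conservative, and we have not examined its numerical performance. The library sizes are taken as known. We have not determined the optimal operator norm rate for $N<d^2(d+\log p)$, or the value of shallow cells when the latent variances diverge.

\section{Appendix}
\subsection{Technical proofs}
\subsubsection{Lemmas and proofs}

In setting (a), extend the Poisson processes to all times. The first arrival time of gene $j$ is then $\exp(-\mu_j-\sigma_jZ_j-U_j)$, where $Z\sim\mathrm N(0,R)$ and the $U_j$ are independent standard Gumbel variables, independent of $Z$. It is below $1$ with probability at least $\Phi(-K)(1-e^{-1})>10\pi_0$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the event
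\[
\cE_0=\{5\pi_0\le P_j\le7\pi_0\text{ and }\pi_0\le Q_j\le3\pi_0\text{ for all }j\}
\]
has probability at least $1-2pe^{-cN}$. In setting (b), $\cE_0$ is the sure event. In all proofs of upper bounds we assume Conditions~\ref{con1} and~\ref{con2} and condition on a pilot sample in $\cE_0$.

\begin{lemma}\label{leminv}
The constants $c_0$ and $\kappa$ can be chosen so that the following hold.

(i) We have $c\le\ell_j/\sigma_j\le C$, and the eigenvalues of $\Sigma^*$ lie in $[\kappa^{-1},\kappa]$.

(ii) The equations defining $\phi$ have at most one solution, and $\phi(M)=\Sigma^*$. As a function of its at most five arguments, $\phi_{jk}$ has derivatives up to order three bounded by $C$ within distance $c$ of their true values.

(iii) At $M$, the first and second derivatives of $\phi_{jk}$ that involve only the $P$ and $Q$ coordinates are bounded by $C|\rho_{jk}|$.
\end{lemma}

\begin{proof}
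Condition~\ref{con1} gives $|\rho_{jk}|\le1-K^{-1}$ for $j\ne k$.

\emph{Setting (a).} We use the parameter $\tau_j=1/\sigma_j$, in which infinite variance is a regular point. Let $Z$ and $U$ be independent standard normal and Gumbel variables. For $x\in(0,1)$ and any real $\tau$, define $\chi(x,\tau)$ by
\[
pr(Z+\tau U\ge\chi)=E\Phi(\tau U-\chi)=x.
\]
The function $\chi$ is smooth by the implicit function theorem, since $U$ has all moments. For $0<Q<P<1$, put $b(P,Q,\tau)=\chi(Q,\tau)-\chi(P,\tau)>0$. The marginal equations are equivalent to
\begin{equation}\label{marg}
-(\log u_{1j}+\mu_j)\tau_j=\chi(P_j,\tau_j),\qquad 1/\ell_j=\tau_j/b_j,\qquad\text{where } b_j=b(P_j,Q_j,\tau_j).
\end{equation}
Implicit differentiation gives $\partial_\tau\chi=E(U\mid Z+\tau U=\chi)$, and hence
\[
\chi-\tau\partial_\tau\chi=E(Z\mid Z+\tau U=\chi).
\]
The right side is strictly increasing in $\chi$. This is clear for $\tau=0$. For $\tau\ne0$, the density of $\tau U$ is positive and strictly log-concave, so the conditional laws of $Z$ have strictly monotone likelihood ratios. It follows that $\partial_\tau(\tau/b)=(b-\tau\partial_\tau b)/b^2>0$ for every real $\tau$.

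Next, $F_{jk}$ is the covariance of the indicators $1\{Z_l+\tau_lU_l\ge\chi(P_l,\tau_l)\}$, $l=j,k$. It is smooth in $(\rho_{jk},P_j,\tau_j,P_k,\tau_k)$. Its derivative in $\rho_{jk}$ is an average of values of a bivariate normal density, and so is positive. The triangular map
\[
\big(\rho_{jk},(P_l,Q_l,\tau_l)_{l=j,k}\big)\longmapsto\big(F_{jk},(P_l,Q_l,\tau_l/b_l)_{l=j,k}\big)
\]
is therefore one fixed smooth diffeomorphism between open subsets of $\mathbb R^7$. All true parameters lie in the compact set given by $|\rho_{jk}|\le1-K^{-1}$, $0\le\tau_l\le K$ and the bounds in $\cE_0$. Moreover, $\ell_j/\sigma_j=b_j$ and $\Sigma^*_{jk}=\rho_{jk}/(b_jb_k)$ are smooth functions of these parameters. Any solution of (\ref{marg}) has $\tau_j>0$ because $\ell_j>0$. Compactness now gives (i) and (ii).

\emph{Setting (b).} Part (i) is immediate. Define
\[
f_u(x)=x\int_0^1e^{-uxy}\,dy,\qquad \bar f_u(x)=2x^2\int_0^1ye^{-uxy}\,dy.
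\]
Then $P_j/c_0$, $2Q_j/c_0^2$ and $F_{jk}/c_0^2$ are the averages of $Ef_u(X_j)$, $E\bar f_u(X_j)$ and $\mathrm{cov}\{f_u(X_j),f_u(X_k)\}$ over $u=c_0w_i$, with weights $w_i^2/m$. We have $0\le f_u\le x$ and $0\le\bar f_u\le x^2$. Differentiating the Gaussian density shows that the three averages have uniformly bounded derivatives of each fixed order on the search box, for $|\rho_{jk}|\le1-(2K)^{-1}$.

Also $|f_u-x|\le ux^2$ and $|\bar f_u-x^2|\le ux^3$. The logarithms of the first two averages thus differ by $O(c_0)$, in the $C^1$ norm, from
\[
(\mu_j+\sigma_j^2/2,\ 2\mu_j+2\sigma_j^2).
\]
This is an invertible linear function of $(\mu_j,\sigma_j^2)$, and the box is convex. For small $c_0$ the marginal map is therefore injective, with a uniformly bounded inverse Jacobian. Gaussian integration by parts gives
\[
\partial_{\rho_{jk}}\mathrm{cov}\{f_u(X_j),f_u(X_k)\}=\sigma_j\sigma_kE\{X_jX_ke^{-u(X_j+X_k)}\}\ge c.
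\]
Part (ii) follows from the inverse function theorem with these uniform bounds.

\emph{Part (iii).} The case $j=k$ follows from (ii). For $j\ne k$, the function $\phi_{jk}$ vanishes when its $F$ argument is zero, and so do the derivatives in question. The bounds in (ii) hold along the segment from $0$ to $F_{jk}$, which corresponds to correlations between $0$ and $\rho_{jk}$. Since $|F_{jk}|\le C|\rho_{jk}|$, the mean value theorem completes the proof.
\end{proof}

The next lemma uses three standard inequalities. Let $\cN$ be a seminorm, $q\ge1$, and let $x_l,x_{lk}$ be fixed vectors. Let $\varepsilon_l$ be independent, bounded and centered, with independent copies $\varepsilon_l^\circ$, and let $\gamma_l$ be further independent standard normal variables. Let $V$ be centered Gaussian with covariance at most $KI$, and let $f$ be smooth, Lipschitz and vector-valued. Then
\begin{align}
E\,\cN\Big(\sum_l\varepsilon_lx_l\Big)^q&\le C^qE\,\cN\Big(\sum_l\gamma_l\varepsilon_lx_l\Big)^q,\label{sym}\\
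E\,\cN\Big(\sum_{l\ne k}\varepsilon_l\varepsilon_kx_{lk}\Big)^q&\le C^qE\,\cN\Big(\sum_{l\ne k}\varepsilon_l\varepsilon_k^\circ x_{lk}\Big)^q,\label{dec}\\
E\,\cN\{f(V)-Ef(V)\}^q&\le C^qE\,\cN\Big\{\sum_l\gamma_l\partial_lf(V)\Big\}^q.\label{pis}
\end{align}
These are symmetrization (Ledoux and Talagrand 1991), decoupling (de la Pe\~na and Gin\'e 1999) and the Maurey--Pisier inequality (Pisier 1986). In (\ref{pis}) and below we use the fact that $E\cN(X)^q$ increases with the covariance matrix of a centered Gaussian vector $X$, by Jensen's inequality.

\begin{lemma}\label{lemconc}
Let $\delta=\hat M-M$ be the error in one half of a batch of size $m$.

(i) For every vector $a$ and $q\ge2$, $\|a^\top\delta\|_{L^q}\le Cm^{-1}\{q(m+q)\}^{1/2}\|a\|_2$.

(ii) Suppose that a seminorm $\cN$ depends on the coordinate $F_{jk}$ only if $\{j,k\}$ is an edge of a given graph of maximum degree at most $d_0$. Then, for a standard Gaussian vector $\gamma$,
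\[
E\cN(\delta)^2\le Cm^{-2}(m+d_0+\log p)\,E\cN(\gamma)^2.
\]
\end{lemma}

\begin{proof}
A cell of weight $w$ has a centered Gaussian vector $V$, with covariance at most $KI$, given which its summaries are independent over genes. Their conditional means $h_{lj}=h_{lj}(V_j)=E(B_j^{(l)}\mid V)$ satisfy
\begin{equation}\label{link}
|h_{lj}'|\le C,\qquad E\{h_{1j}^2+h_{2j}+(h_{1j}')^2+(h_{2j}')^2\}\le Cw^2.
\end{equation}
To see this in setting (a), write $Z=V+K^{-1/2}Z'$ with $Z'$ standard Gaussian and independent of $V$, a device used by Barber and Kolar (2018). Each $h_{lj}$ is then an average of translates of $v\mapsto\Phi(K^{1/2}v)$, and $w=1$. In setting (b), take $V_j=(\log X_j-\mu_j)/\sigma_j$ and put $y=c_0wX_j$. Then $h_{1j}\le y$, $h_{2j}\le y^2$ and $h_{lj}'=\sigma_jy^le^{-y}\le K\min(1,y)$.

For a pair of cells, write $B^{(1)}-\tilde B^{(1)}=\varepsilon+\zeta$ with $\zeta=h_1(V)-h_1(\tilde V)$. Given $(V,\tilde V)$, the coordinates of $\varepsilon$ are independent and centered. Let $\varepsilon^\circ$ be a conditionally independent copy. The $F$ coordinates of $2m\delta$ are the off-diagonal entries of
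\[
\sum_i\varepsilon_i\varepsilon_i^\top+\sum_i(\varepsilon_i\zeta_i^\top+\zeta_i\varepsilon_i^\top)+\sum_i(\zeta_i\zeta_i^\top-E\zeta_i\zeta_i^\top).
\]
Conditionally on the Gaussian vectors, apply (\ref{dec}) and (\ref{sym}) to the first sum and (\ref{sym}) to the second. Apply (\ref{pis}) to the third. Split the $P$ and $Q$ coordinates at their conditional means, and apply (\ref{sym}) and (\ref{pis}) to the two parts. This gives
\begin{equation}\label{dom}
\|\cN(m\delta)\|_{L^q}\le C\sum_{(\alpha,\beta)}\|\cN(\Psi W)\|_{L^q},\qquad W_{jk}=\sum_i\gamma_{ij}\alpha_{ij}\beta_{ik},
\end{equation}
where $(\alpha,\beta)$ runs over the eight choices
\begin{gather*}
(\varepsilon,\varepsilon^\circ),\quad(\varepsilon,\zeta),\quad(h_1'(V),\zeta),\quad(h_1'(\tilde V),\zeta),\\
(B^{(1)}-h_1(V),w),\quad(h_1'(V),w),\quad(B^{(2)}-h_2(V),1),\quad(h_2'(V),1).
\end{gather*}
In the first line, the linear map $\Psi$ places $W_{jk}+W_{kj}$ in the coordinate $F_{jk}$. In the second, $\beta$ is a scalar and $\Psi$ places the vector $W$ in the $P$ or $Q$ coordinates. In each case $\Psi$ has Euclidean operator norm at most $2^{1/2}$.

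We claim that for every choice, every unit vector $b$ and $q\ge2$,
\begin{equation}\label{mom}
E|\alpha_j\,b^\top\beta|^q\le w^2(Cq)^{q/2}.
\end{equation}
All $\alpha_j$ are bounded, so for the second line this follows from (\ref{link}) and $w\le1$. For $\beta=\zeta$, inequalities (\ref{pis}) and (\ref{link}) give
\[
E|b^\top\zeta|^q\le(Cq)^{q/2}E\Big\{\sum_kb_k^2(h_{1k}')^2\Big\}^{q/2}\le w^2(Cq)^{q/2}.
\]
For $(\varepsilon,\varepsilon^\circ)$, put $\bar h_j=h_{1j}(V_j)+h_{1j}(\tilde V_j)$. Given $(V,\tilde V)$, the two factors in (\ref{mom}) are independent. Their conditional $q$th absolute moments are at most $2^q\bar h_j$ and, by (\ref{sym}), $(Cq)^{q/2}\sum_kb_k^2\bar h_k$. Since $E(\bar h_j\bar h_k)\le Cw^2$, the claim follows.

Given $(\alpha_i,\beta_i)_i$, the rows of $W$ are independent centered Gaussian vectors with covariances $\Lambda_j=\sum_i\alpha_{ij}^2\beta_i\beta_i^\top$. Expanding the exponential and using (\ref{mom}) shows that, for small $c$ and every unit vector $b$,
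\begin{equation}\label{mgf}
E\exp(c\,b^\top\Lambda_jb)\le\prod_i(1+w_i^2)\le e^m.
\end{equation}
In particular $\|b^\top\Lambda_jb\|_{L^{q/2}}\le C(m+q)$. For (i), write $a^\top\Psi W=\langle A,W\rangle$, where $\|A\|_F^2\le2\|a\|_2^2$. Its conditional variance is $\sum_jA_j^\top\Lambda_jA_j$, with $A_j$ the rows of $A$. By Minkowski's inequality this variance has $L^{q/2}$ norm at most $C(m+q)\|a\|_2^2$. Now (\ref{dom}) proves (i).

For (ii), restrict $\Lambda_j$ to the neighbors of $j$, unless it is a scalar, and let $\Lambda^*$ be the largest operator norm of these $p$ matrices. A $1/4$-net with at most $9^{d_0}$ points and (\ref{mgf}) give $E\Lambda^*\le C(m+d_0+\log p)$. The coordinates of $\Psi W$ on which $\cN$ depends have conditional covariance at most $2\Lambda^*I$. Hence $E\cN(\Psi W)^2\le2E\Lambda^*\,E\cN(\gamma)^2$, and (\ref{dom}) proves (ii).
\end{proof}

\begin{lemma}\label{lemtest}
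Let $\Theta_0$ and $\Theta_1$ have eigenvalues in $[1/2,3/2]$, and under each take $\mu_j=-\sigma_j^2/2$. Put $N=\sum_i\min(S_i,1)^2$. There are absolute constants $c,C$ such that, if $\|\Theta_1-\Theta_0\|_F\le c$, every test between the two models has average error probability at least $\frac14\exp(-CN\|\Theta_1-\Theta_0\|_F^2)$.
\end{lemma}

\begin{proof}
Let $A=\Sigma_1-\Sigma_0$, so that $\|A\|_F\le4\|\Theta_1-\Theta_0\|_F$. Consider the path $\Sigma_t=\Sigma_0+tA$, $0\le t\le1$, with means $-(\Sigma_t)_{jj}/2$. Let $I_t$ be the Fisher information for $t$ in cell $i$. It is at most the information in $\log(\mathbf X_i)$, so $I_t\le C\|A\|_F^2$.

For a second bound, let $f(z)=pr\{\mathbf Y_i=y\mid\log(\mathbf X_i)=z\}$, which has bounded derivatives. Gaussian integration by parts gives
\[
\frac{d}{dt}\,pr_t(\mathbf Y_i=y)=\frac12E\Big(\sum_{j,k}A_{jk}\partial_j\partial_kf-\sum_jA_{jj}\partial_jf\Big).
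\]
With $\lambda_j=S_iX_{ij}$, the score is therefore the conditional expectation given $\mathbf Y_i$ of
\[
\sum_{j<k}A_{jk}(Y_{ij}-\lambda_j)(Y_{ik}-\lambda_k)+\frac12\sum_jA_{jj}\{(Y_{ij}-\lambda_j)^2-Y_{ij}\}.
\]
Given $\mathbf X_i$, the polynomials in this sum are centered and orthogonal, with variances $\lambda_j\lambda_k$ and $2\lambda_j^2$. Thus $I_t\le\frac12\sum_{j,k}A_{jk}^2E(\lambda_j\lambda_k)\le CS_i^2\|A\|_F^2$.

The Hellinger affinity for cell $i$ is at least $1-\sup_tI_t/8\ge1-C\min(S_i,1)^2\|A\|_F^2$. Affinities multiply over cells, and the average error of a test is at least one quarter of the squared affinity.
\end{proof}

\subsubsection{Proofs of theorems}

\subsubsection*{Proof of Theorem~\ref{thmcov}}

Let $\delta^1,\delta^2$ be the errors in the two halves and $\bar\delta$ their average. For a vector $x$ with the format of $M$, let $a_{jk}(x)$ be the Euclidean norm of the coordinates on which $\phi_{jk}$ depends. Put
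\[
b_{jk}(x)=|x_{F_{jk}}|+|\rho_{jk}|\big(|x_{P_j}|+|x_{Q_j}|+|x_{P_k}|+|x_{Q_k}|\big),
\]
omitting the first term if $j=k$. Since $\sum_k\rho_{jk}^2\le K^2$,
\begin{equation}\label{bsum}
\sum_{j,k}b_{jk}(x)^2\le C\|x\|_2^2.
\end{equation}
Let $J$ and $H$ be the first and second differentials of $\phi$ at $M$. Then
\[
|\phi_{jk}(M+x)-\Sigma^*_{jk}-J_{jk}(x)-H_{jk}(x,x)/2|\le Ca_{jk}(x)^3
\]
for all $x$. For $a_{jk}(x)\le c$ this follows from Lemma~\ref{leminv}(ii), and otherwise from the boundedness of $\phi_{jk}$. In (\ref{jack}), the quadratic terms that involve only one half cancel. We obtain
\begin{equation}\label{expand}
\Delta=J(\bar\delta)+H(\delta^1,\delta^2)/2+\cR,\qquad\|\cR_{jk}\|_{L^q}\le C(q/m)^{3/2},
\end{equation}
where the bound uses Lemma~\ref{lemconc}(i) with exponent $3q$.

Lemma~\ref{leminv} gives $|J_{jk}(x)|\le Cb_{jk}(x)$. By (\ref{bsum}) and Lemma~\ref{lemconc}(i),
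\begin{equation}\label{lin}
\|J(x)\|_F\le C\|x\|_2,\qquad\|\langle A,J(\bar\delta)\rangle\|_{L^q}\le C(q/m)^{1/2}\|A\|_F.
\end{equation}
Split $H(x,y)=H'(x,y)+H''(x,y)$, where $H''$ collects the products of a $P$ or $Q$ coordinate of $x$ with an $F$ coordinate of $y$. Lemma~\ref{leminv} gives
\[
|H'_{jk}(x,y)|\le Cb_{jk}(x)a_{jk}(y),\qquad|H''_{jk}(x,y)|\le Ca_{jk}(x)b_{jk}(y).
\]
By (\ref{bsum}), the linear functional $x\mapsto\langle A,H'(x,y)\rangle$ has norm at most $C\{\sum_{j,k}A_{jk}^2a_{jk}(y)^2\}^{1/2}$. At $y=\delta^2$, Minkowski's inequality bounds the $L^q$ norm of this quantity by $C(q/m)^{1/2}\|A\|_F$. Condition on $\delta^2$ and apply Lemma~\ref{lemconc}(i) to $\delta^1$. For $H''$, exchange the two halves. This gives
\begin{equation}\label{bil}
\|\langle A,H(\delta^1,\delta^2)\rangle\|_{L^q}\le C(q/m)\|A\|_F.
\end{equation}
Inequality (\ref{cov1}) follows from (\ref{expand})--(\ref{bil}).

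For (\ref{cov2}), the norm $\|\{(\Delta-\cR)v\}_\cA\|_2$ is at most twice the maximum of $|u^\top(\Delta-\cR)v|$ over a net of at most $5^{|\cA|}$ unit vectors $u$. Applying (\ref{lin}) and (\ref{bil}) with exponent $|\cA|+q$ gives the first term. Minkowski's inequality and the entrywise bound on $\cR$ give the second. \qed

\subsubsection*{Proof of Theorems~\ref{thmrate} and~\ref{thmsign}}

We choose $C_1$, $C_2$, $C_3$ and $C_4$ large, in this order. In Steps 1 and 2, $c$ and $C$ do not depend on them. Fix a column $j$, and let
\[
\theta=\Theta^*e_j,\qquad\cA=\{k:|\omega_{kj}|\ge C_2\epsilon\},\qquad\nu=\|\theta_{\cA^c}\|_2.
\]
By Lemma~\ref{leminv}(i), $\nu\le\min(\kappa,C\nu_j)$ and $|\theta_k|\ge cC_2\epsilon$ for $k\in\cA$. We have $j\in\cA$ because $\omega_{jj}\ge1$, and $|\cA|\le K^2/(C_2\epsilon)^2$ because $\|\Omega e_j\|_2\le K$.

\emph{Step 1: the accumulated noise.} Put $q=\eta\log p+3$. We have
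\begin{equation}\label{small}
|\cA|T/N\le C(C_2^{-2}+T\epsilon),\qquad qT^2/N\le CT^2\epsilon^2.
\end{equation}
For the first bound, use $T\le C\log p$ if $1/\epsilon\le p$, and $|\cA|\le p<1/\epsilon$ otherwise. Both bounds are as small as we wish for large $C_2$ and $C_3$. In particular, (\ref{sizes}) gives $|\cA|+qT\le m_t$ for all $t$.

Let $v_t=x_t-x_{t-1}$ for accepted steps, and $v_t=0$ from the first rejection on. Then $v_t$ depends only on batches $1,\ldots,t-1$, and on the whole sample space
\[
\|v_t\|_2\le4\kappa r^{t-1},\qquad\|v_t\|_1\le\epsilon^{-1}\|v_t\|_2.
\]
Let $\Delta_t=\hat\Sigma_t-\Sigma^*$ and $\xi_t=\sum_{l=1}^t\Delta_lv_l$. Let $\Pi$ be the $p\times p$ matrix that equals $(\Sigma^*_{\cA\cA})^{-1}$ on $\cA\times\cA$ and zero elsewhere. Each row $u$ of $\Pi$ or $I-\Sigma^*\Pi$ is deterministic, has $\|u\|_2\le1+\kappa^2$, and has at most $|\cA|+1\le\epsilon^{-2}$ nonzero coordinates. Apply (\ref{cov1}) to $A=uv_t^\top$, conditionally on the earlier batches. Since $q/m_t\le Ct^2\epsilon^2$,
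\begin{equation}\label{n1}
\Big\|\sum_{t=1}^T|u^\top\Delta_tv_t|\Big\|_{L^q}\le C\sum_{t\ge1}r^t(t\epsilon+t^3\epsilon)\le C\epsilon.
\end{equation}
In the same way, (\ref{cov2}) shows that $\Upsilon=\sum_{t=1}^T\|(\Delta_tv_t)_\cA\|_2$ satisfies
\begin{equation}\label{n2}
\|\Upsilon\|_{L^{q'}}\le C\{(|\cA|+q')/N\}^{1/2}\qquad(2\le q'\le q).
\end{equation}
Here we used $|\cA|^{1/2}\epsilon^{-1}q'/N\le C$. Finally, apply (\ref{cov2}) with exponent $qT$ and $m_t\ge N/(100T)$. The ratio $\|(\Delta_tv_t)_\cA\|_2/\|v_t\|_2$, read as zero if $v_t=0$, has $L^{qT}$ norm at most $C\{(|\cA|T/N)^{1/2}+T^3\epsilon\}$. By (\ref{small}) this is at most $\iota/(2e\kappa)$ for large $C_2$ and $C_3$.

A variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$, and $Te^{-qT}\le e^{-q}$. Outside an event of probability $(2p^2+2p)e^{-q}$, we therefore have, for all columns and all $t$,
\begin{gather}
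\|\Pi\xi_t\|_\infty+\|(I-\Sigma^*\Pi)\xi_t\|_\infty\le C\epsilon,\qquad\Upsilon\le C\{(|\cA|+\log p)/N\}^{1/2},\label{e1}\\
\|(\Delta_tv_t)_\cA\|_2\le\iota\|v_t\|_2/(2\kappa).\label{e2}
\end{gather}
Let $\cE$ be the event that $\cE_0$, (\ref{e1}) and (\ref{e2}) hold. It does not depend on batch $0$, and $pr(\cE)\ge1-p^{2-\eta}$ for large $C_3$. We now work on $\cE$.

\emph{Step 2: contraction toward a moving point.} Define
\[
y_t=\theta_\cA-\Pi\xi_t,\qquad z_t=(I-\Sigma^*\Pi)\xi_t,\qquad a_t=\|x_t-y_t\|_2.
\]
The vector $y_t$ is supported on $\cA$, and $z_t$ vanishes on $\cA$. By (\ref{e1}), we can choose $C_1$ so that $\|z_t\|_\infty/\kappa\le\lambda/2$. We can then choose $C_2$ so that every coordinate of $y_t$ in $\cA$ exceeds $(1+1/\iota)\lambda$ in absolute value. Hence
\[
\cT(y_t-z_t/\kappa)=y_t.
\]
Suppose that steps $1,\ldots,t$ were accepted, with $0\le t<T$. Summing (\ref{iter}) gives
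\[
g_t=\Sigma^*(x_t-\theta)+\xi_t=\Sigma^*(x_t-y_t)+z_t-\Sigma^*\theta_{\cA^c}.
\]
The next proposal is therefore
\[
x_{t+1}=\cT(y_t-z_t/\kappa+b_t),\qquad b_t=(I-\Sigma^*/\kappa)(x_t-y_t)+\Sigma^*\theta_{\cA^c}/\kappa,
\]
and $\|b_t\|_2\le(1-3\iota)a_t+\nu$. The Lipschitz property of $\cT$ gives
\begin{equation}\label{step}
\|x_{t+1}-y_t\|_2\le(1-2\iota)a_t+2\nu,\qquad\|x_{t+1}-x_t\|_2\le2(a_t+\nu).
\end{equation}
If the proposal is accepted, (\ref{e2}) gives $\|y_{t+1}-y_t\|_2\le\iota(a_t+\nu)$, so $a_{t+1}\le ra_t+3\nu$. Since $a_0\le\kappa$, all accepted iterates satisfy
\begin{equation}\label{at}
a_t\le\kappa r^t+3\nu/\iota.
\end{equation}
A coordinate of $x_{t+1}$ outside $\cA$ can be nonzero only if the same coordinate of $b_t$ exceeds $\lambda/2$ in absolute value. Thus
\begin{equation}\label{false}
|\mathrm{supp}(x_{t+1})\setminus\cA|\le4(a_t+\nu)^2/\lambda^2.
\end{equation}
Since $a_t+\nu\le C$, every proposal has at most $\epsilon^{-2}/2$ nonzero coordinates when $C_1$ and $C_2$ are large. No step is therefore rejected for lack of sparsity.

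\emph{Step 3: the returned vector.} Let $x_t$ be returned. The first step is always accepted, so $t\ge1$. If $t=T$, then $r^t\le\epsilon^2$. Otherwise step $t+1$ was too long, and (\ref{step}) and (\ref{at}) give $4\kappa r^t<2\kappa r^t+C\nu$. In both cases $r^t\le C(\epsilon^2+\nu)$, so $a_{t-1}+a_t\le C(\epsilon^2+\nu)$. Since $x_t-\theta=(x_t-y_t)-\Pi\xi_t-\theta_{\cA^c}$, we obtain from (\ref{e1}) and (\ref{false})
\begin{gather}
\|x_t-\theta\|_\infty\le C(\epsilon+\nu),\qquad\|x_t-\theta\|_2\le C(\Upsilon+\epsilon^2+\nu),\label{col}\\
|\mathrm{supp}(x_t)\setminus\cA|\le C(\epsilon^2+\nu^2/\epsilon^2).\label{supp}
\end{gather}

\emph{Step 4: conclusion.} By Lemma~\ref{leminv}(i), it suffices to bound $L\hat\Theta L-\Theta^*$. Its $(j,k)$ entry equals the $(j,k)$ or the $(k,j)$ entry of $\tilde\Theta-\Theta^*$, so (\ref{col}) gives the entrywise bound in Theorem~\ref{thmrate}. If column $j$ of $\Theta$ has $d_j$ nonzero entries, then $\nu\le Cd_j^{1/2}\epsilon$. Hence $\|x_t-\theta\|_2\le Cd_j^{1/2}\epsilon$, and summing squares gives the Frobenius bound.

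By the Cauchy--Schwarz inequality, a matrix $A$ with at most $k$ nonzero entries in each row satisfies
\begin{equation}\label{rows}
\|A\|_2\le k^{1/2}\max_j\|Ae_j\|_2.
\end{equation}
By (\ref{supp}) and the symmetrization rule, $L\hat\Theta L-\Theta^*$ has a symmetric support with at most $Cd$ entries in each row. Let $A$ contain the absolute values of the entries of $\tilde\Theta-\Theta^*$ on this support. The error is dominated entrywise by $A+A^\top$, so (\ref{rows}) bounds its operator norm by $Cd\epsilon$. This proves Theorem~\ref{thmrate}.

Under (\ref{main}) with large $C_4$, we have $N\ge C_3\log p$ because $\omega_{\min}\le K$. Also $\cA$ is the whole support of $\theta$, so $\nu=0$. The right side of (\ref{supp}) is then less than one, and the entrywise error in (\ref{col}) is less than $\min_{k\in\cA}|\theta_k|$. Thus $\tilde\Theta$ and $\hat\Theta$ have the signs of $\Theta$. Finally, (\ref{col}) and (\ref{n2}) with $q'=2$ give
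\[
E\{\|D(\hat\Theta-\Theta)D\|_F^21_\cE\}\le C\sum_j(d_j/N+\epsilon^4).
\]
If $N\ge\log^2p$, then $\epsilon^4\le1/N$, and this is at most $Cs/N$. \qed

\subsubsection*{Proof of Theorem~\ref{thmop}}

Put $\varrho=\{(d+\log p)/N\}^{1/2}$, so that $\epsilon\le\varrho\le1/d$. Condition on all data outside batch $0$, and suppose that $\cE$ holds. Then $\hat G=G$. The matrix $\Xi=\tilde\Theta-\Theta^*$ is supported on $G$, and by (\ref{e1}) and (\ref{col}) its columns have norm at most $C\varrho$. Hence $\|\tilde\Theta\|_2\le C$ by (\ref{rows}). Expanding the definition of $\check\Theta$ and applying (\ref{expand}) to batch $0$ gives
\[
\Theta^*-L\check\Theta L=(\Xi^\top\Sigma^*\Xi)_G+\big[\tilde\Theta^\top\{H(\delta^1,\delta^2)/2+\cR\}\tilde\Theta\big]_G+\{\tilde\Theta^\top J(\bar\delta)\tilde\Theta\}_G.
\]
The first matrix has entries at most $C\varrho^2$ in absolute value, and hence operator norm at most $Cd\varrho^2\le C\varrho$. By (\ref{expand}) and (\ref{bil}) with $q=\eta\log p+3$, each entry of the second has $L^q$ norm at most $C(\epsilon^2+d\epsilon^3)\le C\epsilon^2$. Taking the maximum over entries costs a factor $p^{2/q}\le e$. The operator norm of the second matrix therefore has $L^2$ norm at most $Cd\epsilon^2\le C\varrho$.

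For the third matrix, consider the seminorm $\cN(x)=\|\{\tilde\Theta^\top J(x)\tilde\Theta\}_G\|_2$. It depends on the coordinate $F_{jk}$ only if $j$ and $k$ are within distance three in $G$. Lemma~\ref{lemconc}(ii), applied to both halves with $d_0=d^3\le N$, gives
\[
E\cN(\bar\delta)^2\le CN^{-1}E\cN(\gamma)^2.
\]
By (\ref{lin}), the upper triangular entries of the symmetric Gaussian matrix $\tilde\Theta^\top J(\gamma)\tilde\Theta$ have covariance at most $CI$. Thus $E\cN(\gamma)^2\le CE\|W_G\|_2^2$, where $W$ is symmetric with independent standard normal entries on and above the diagonal. Theorem 1.1 of Bandeira and van Handel (2016) gives $E\|W_G\|_2\le C\{d^{1/2}+(\log p)^{1/2}\}$ for any symmetric pattern with at most $d$ entries in each row. The variance of $\|W_G\|_2$ is at most $2$ by the Gaussian Poincar\'e inequality. Therefore $E\cN(\bar\delta)^2\le C\varrho^2$, and Lemma~\ref{leminv}(i) completes the proof. \qed

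\subsubsection*{Proof of Theorem~\ref{thmlow}}

We use block diagonal matrices $\Theta$ with unit diagonal and eigenvalues in $[1/2,3/2]$, and take $\mu_j=-\sigma_j^2/2$. Genes left over from the blocks are isolated. Then $1\le\sigma_j^2\le2$, both conditions hold with $K=3$, and $|\omega_{jk}|\ge|\Theta_{jk}|$. Since $\sigma_j\ge1$, it suffices to bound the norms of $\bar\Theta-\Theta$ from below.

For (i), take $\lfloor p/2\rfloor$ blocks of size two, with off-diagonal entries drawn independently and uniformly from $\{0,\omega\}$. By Lemma~\ref{lemtest}, the Bayes error for one block is at least $\frac14\exp(-CN\omega^2)\ge\frac14p^{-1/2}$ when $c$ is small. The blocks, together with their data, are independent. The probability of identifying all of them is therefore at most
\[
(1-p^{-1/2}/4)^{\lfloor p/2\rfloor}\le\exp(-p^{1/2}/12).
\]

For the entrywise bound in (ii), draw the entries from $\{1/4,1/4+c'\epsilon\}$ instead, where $c'$ is a small absolute constant. An estimator with entrywise error below $c'\epsilon/2$ identifies all blocks, so the same bound applies to the probability of that event.

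For the Frobenius bound, let $k=\lfloor d/2\rfloor$. A uniformly random $k\times k$ sign matrix has expected operator norm $O(k^{1/2})$. Hence, for an absolute constant $C'$, the set $\mathcal G$ of sign matrices with norm at most $C'k^{1/2}$ contains at least three quarters of all sign matrices. Fix $A_0\in\mathcal G$ and let $\delta=c'N^{-1/2}\le\omega$. Take $\lfloor p/(2k)\rfloor$ independent blocks
\[
\begin{pmatrix}I&B\\B^\top&I\end{pmatrix},\qquad B=2\omega A_0+\delta A,\qquad A\text{ uniform on }\mathcal G.
\]
Here $\|B\|_2\le3C'\omega k^{1/2}\le1/2$ for small $c$, and all entries of $B$ are at least $\omega$ in absolute value. These parameters thus lie in $\mathcal P(d,\omega)$. They involve at least $pd/12$ random signs.

Fix one sign and reveal all the others. With probability at least $1/2$, both of its values are compatible with $\mathcal G$, and they are then equally likely. In that case Lemma~\ref{lemtest} gives an error probability of at least $1/8$ for small $c'$. Estimate the signs by rounding $\bar\Theta$. The expected fraction of wrong signs is at least $1/16$, so this fraction is at least $1/32$ with probability at least $1/32$. Each wrong sign adds at least $\delta^2$ to $\|\bar\Theta-\Theta\|_F^2$, which proves the Frobenius bound. The operator norm bound follows from $\|\Xi\|_2\ge\max(\|\Xi\|_\infty,p^{-1/2}\|\Xi\|_F)$. \qed

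\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. \emph{Biometrika} 76, 643--653.
\item Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
\item Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46, 3422--3450.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.
\item Chiquet, J., Robin, S. and Mariadassou, M. (2019). Variational inference for sparse network reconstruction from count data. \emph{Proc. ICML}.
\item de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
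\item Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. \emph{J. R. Statist. Soc. B} 79, 405--421.
\item Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. \emph{Statist. Sinica} 7, 855--874.
\item Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Statist.} 9, 1205--1229.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, X., Arora, R., Liu, H., Haupt, J. and Zhao, T. (2016). Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711.
\item Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. \emph{J. Multivariate Anal.} 135, 153--162.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. \emph{Ann. Statist.} 45, 2455--2482.
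\item Mathur, S., Keret, N. and Shojaie, A. (2026). Sparse directed network recovery from multivariate count time series. arXiv:2610.39236.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.} 34, 1436--1462.
\item Mou, W., Khamaru, K., Wainwright, M. J., Bartlett, P. L. and Jordan, M. I. (2022). Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518.
\item Nguyen, L. M., Liu, J., Scheinberg, K. and Tak\'a\v{c}, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{Proc. ICML}.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\item Quenouille, M. H. (1949). Approximate tests of correlation in time-series. \emph{J. R. Statist. Soc. B} 11, 68--84.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 991--1026.
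\item Tang, J., Wang, C., Xiao, F. and Xi, R. (2022). Network analysis of count data from mixed populations. arXiv:2212.03665.
\item Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{Proc. IEEE ISIT}.
\item Xiao, F., Tang, J., Fang, H. and Xi, R. (2021). Gene regulatory network in single cells based on the Poisson log-normal model. arXiv:2111.04037.
\item Xiao, F., Tang, J., Fang, H. and Xi, R. (2022). Estimating graphical models for count data with applications to single-cell gene network. \emph{Adv. Neural Inf. Process. Syst.} 35.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\item Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. \emph{Biometrika} 101, 103--120.
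\item Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
\end{list}
\endgroup
\end{document}
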